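# The Price of Choosing Experiments in Advance for Partial Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that tighten the bounds on a causal query can be fixed in advance or chosen one at a time as outcomes arrive. We ask how many experiments fixed in advance it takes to match the worst-case guarantee of $k$ sequential ones. When the bounds are linear programs, the answer is exactly $2^k-1$, regardless of the size of the graph, the supports, or the number of candidates. With $r$ rounds, where $r$ divides $k$, it is exactly $r(2^{k/r}-1)$. We also determine the worst ratio of bound widths at every budget between $k$ and $2^k-1$. Randomization removes this price: a set of experiments drawn by lottery matches, in expected width, every sequential design with the same budget. Beyond linear programs, two confounded treatment–outcome pairs suffice to make the price unbounded. If each experiment intervenes in only one district of a quasi-Markovian graph, the price of matching up to an $\varepsilon$ fraction of the observational width is $\Theta(\varepsilon^{-(k-1)})$.

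## 1 Introduction

Observational data often confine a causal query only to an interval, and experiments can shorten that interval. Maringgele and Etesami (2026) measure a set of experiments by its *epistemic potency*, the reduction in width that it guarantees whatever its outcomes are. Their max-potency problem selects the best affordable set before any outcome is seen, and they leave sequential selection to future work.

Experiments fixed in advance can be preregistered and run in parallel. Sequential experiments take longer, but each can use what the earlier ones revealed. To choose between the two, an analyst needs to know: *how many experiments must be fixed in advance to guarantee what $k$ sequential experiments guarantee?* It is not evident that any function of $k$ suffices. An outcome is a real number, so a single experiment can steer a sequential design toward any of an arbitrarily large number of follow-ups.

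We obtain the following results.

- For linear programs and arbitrary costs, a lottery over affordable sets is optimal among all designs. Its worst-case expected width equals that of an analyst who is told the true model before choosing (Section 4).
- For linear programs, $2^k-1$ experiments fixed in advance match $k$ sequential ones with no loss, while every smaller set can have zero potency. We find the exact trade-offs between experiments and rounds, and between experiments and width (Section 5).
- For interventional queries and experiments on a quasi-Markovian graph, the number needed is $0$, $2^k-1$, or $\infty$, according to whether zero, one, or several districts contain a directed edge (Section 6.1).
- If only the query intervenes in several districts, approximate matching remains possible, and we find the exact exponent of its cost (Section 6.2).

All lower bounds hold for ordinary randomized trials and strictly positive observational distributions.

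### 1.1 Related Work

Our question lies between experimental design for causal bounds and the study of adaptive measurements in optimal recovery.

**Experimental design.** Maringgele and Etesami (2026) define potency, prove that maximizing it is NP-hard, and evaluate it with the polynomial programs of Duarte et al. (2024). Ailer et al. (2024) give a sequential method for narrowing bounds with instruments. Neither work compares the optimal sequential guarantee with the optimal guarantee in advance.

**Linear causal bounds.** Balke and Pearl (1997), Sachs et al. (2023), and Shridharan and Iyengar (2023) identify settings in which sharp bounds are linear programs. Bellot (2026) gives a graphical criterion for graphs with at most two latent variables per district. We take linearity from these works as a hypothesis and study its consequences for design.

**Adaptive measurements.** Adaptivity does not help to recover a linear functional on a convex *symmetric* set (Bakhvalov, 1971). It can help substantially without symmetry (Novak, 1993, 1996), and feasible sets of causal models are usually not symmetric. General bounds on the gain for convex sets are due to Novak (1995) and Krieg et al. (2024, 2026). Their main results allow arbitrary linear measurements, in which case a scalar query can simply be measured. To our knowledge, the sharp bounds of Section 5, for a scalar query and a prescribed pool of measurements, are new in that setting too.

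**Origins of the techniques.** In two-stage robust optimization, arguments of Helly and Carathéodory type control how many recourse plans are needed (Bertsimas and Caramanis, 2010; Hanasusanto et al., 2015). We apply this idea recursively to experimental outcomes. Section 4 uses the minimax lemma of Fan et al. (1957). The lower bound on rounds uses the standard adversary for parallel search (see Snir, 1985).

## 2 Preliminaries

**Models.** We are given an acyclic graph $\mathcal G$ with finite-valued observed variables $\mathbf V$ and mutually independent latent variables, together with an observational distribution $P$ compatible with $\mathcal G$. The latent parents of $V$ determine its *response function* $F_V$, which maps values of its observed parents to a value of $V$. Every counterfactual probability is determined by the joint law of the response functions.

**Instances.** An *instance* consists of a nonempty compact set $\mathcal F$ in Euclidean space, a continuous query $\theta:\mathcal F\to\mathbb R$, and a finite nonempty pool $\mathcal A$ of experiments. Here $\mathcal F$ is the set of model parameters $q$ that reproduce $P$. As in Maringgele and Etesami (2026), an experiment $e\in\mathcal A$ reveals the exact value of one continuous function $f_e(q)$. For $a\subseteq\mathcal A$ we write $f_a=(f_e)_{e\in a}$.

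An instance is *linear* if $\mathcal F$ is convex and $\theta$ and all $f_e$ are affine. This holds, for instance, for counterfactual probabilities on the *bow* $X\to Y$, $X\leftrightarrow Y$. By Bellot (2026), it also holds on the confounded-instrument graph used in the NHANES programs of Maringgele and Etesami.

**Districts and trials.** A graph is *quasi-Markovian* if every observed variable has exactly one latent parent (Zaffalon et al., 2020). The children of a latent variable then form a *district*. We call a district *active* if it contains both ends of a directed edge.

A *trial* is a linear combination of probabilities $P(\mathbf y\mid do(\mathbf z))$, and the interventions appearing in it are its *arms*. A trial is *local* if each arm intervenes in at most one active district. In particular, single-variable interventions are local. The next lemma follows from Tian and Pearl (2002) and is essentially the observation of Shridharan and Iyengar (2023).

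**Lemma 2.1.** *Let $\mathcal G$ be quasi-Markovian and $P>0$. Parametrize a model by the laws $q_D$ of the response functions of each district $D$. Then $\mathcal F=\prod_D\mathcal F_D$ is a product of polytopes. On $\mathcal F$, every trial is affine in each $q_D$ separately and depends only on the active districts. Every local trial is affine on $\mathcal F$.*

All omitted proofs are in Appendix A.

## 3 Sequential Designs and Their Potency

**Setup.** If the true model is $q$ and the experiments $a$ are run, the remaining models and the realized width are
$$
\mathcal F(a,q)=\{q'\in\mathcal F: f_a(q')=f_a(q)\},\qquad
w(a,q)=\max_{\mathcal F(a,q)}\theta-\min_{\mathcal F(a,q)}\theta .
$$
The observational width is $\mathcal W=w(\emptyset,q)$, and the potency of $a$ is $\mathcal W-\sup_q w(a,q)$.

**Definition 3.1 (Designs).** A *schedule* is a tuple $\mathbf k=(k_1,\dots,k_r)$ of positive integers. A *design* $\pi$ with this schedule runs at most $k_i$ experiments in round $i$, chosen as a function of the earlier outcomes. Let $\pi(q)$ be the set of all experiments that it runs when the true model is $q$. Define
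$$
\mathcal W[\mathbf k]=\inf_\pi\ \sup_{q\in\mathcal F}\ w(\pi(q),q),\qquad pot[\mathbf k]=\mathcal W-\mathcal W[\mathbf k].
$$

The one-round value $pot[m]$ is the max-potency optimum with unit costs and budget $m$. We set $\mathcal W[0]=\mathcal W$, and write $1^k$ for the fully sequential schedule $(1,\dots,1)$.

**Example 3.2 (Thresholds).** On the bow, let $X$ be binary, let $Y\in\{1,\dots,n\}$ with $n\ge2$, and let $P$ be uniform. Then
$$
P(Y=y\mid do(x))=\tfrac1{2n}+\tfrac12\alpha_y,
$$
where $\alpha$ is an arbitrary probability vector. The query is $P(Y\text{ is even}\mid do(x))$, so $\mathcal W=1/2$. Experiment $j$ reports $P(Y\le j\mid do(x))$, for $1\le j<n$.

A set of experiments cuts $\{1,\dots,n\}$ into intervals and reveals the mass of each. An interval with at least two points contains both parities. The realized tightening is therefore half the $\alpha$-mass of the one-point intervals.

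Take $n=8$. Bisecting toward the heavier half finds a pair of mass at least $1/4$ in two steps and splits it in a third, so $pot[1^3]\ge1/8$. Any six cuts leave two adjacent points unseparated, so $pot[6]=0$.

**Proposition 3.3.** *In Example 3.2, $pot[\mathbf k]>0$ if and only if $\prod_i(k_i+1)\ge n$.*

For our upper bounds, let $\Phi_{\mathbf k}(b,q)$ be the best width that schedule $\mathbf k$ can guarantee after the experiments $b$ have returned $f_b(q)$. Backward induction gives
$$
\Phi_{()}(b,q)=w(b,q),\qquad
\Phi_{(k_1,\dots,k_r)}(b,q)=\min_{|a|\le k_1}\ \sup_{q'\in\mathcal F(b,q)}\Phi_{(k_2,\dots,k_r)}(b\cup a,q'),
\tag{1}
$$
and $\mathcal W[\mathbf k]=\Phi_{\mathbf k}(\emptyset,q)$ for any $q$.

**Lemma 3.4 (Concavity).** *Enlarging $b$ cannot increase $\Phi_{\mathbf k}(b,q)$. In a linear instance, $\Phi_{\mathbf k}(b,\cdot)$ is concave. Both statements hold in particular for $w$.*

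For our lower bounds, we transfer geometric examples to causal graphs. A causal instance *realizes* an instance on a set $K$ if its query and experiments are those of $K$ composed with a surjection $\mathcal F\to K$. The two instances then have the same realized widths and the same guarantees.

**Lemma 3.5 (Realization).** *Consider an instance on a product of polytopes $K_1\times K_2$ whose query and experiments are affine in each factor. It can be realized by trials, with $P$ uniform, in each of these cases:*

1. *$K_1$ is a point and $\mathcal G$ is any quasi-Markovian graph with an active district.*
2. *$K_1$ is a segment and $\mathcal G$ is any quasi-Markovian graph with at least two active districts.*
3. *$\mathcal G$ consists of two disjoint bows. Here functions of a single factor become local trials.*

## 4 Choosing Experiments by Lottery

Fix any cost function and budget, and let $\mathcal S\subseteq2^{\mathcal A}$ be the nonempty family of affordable sets. A *lottery* draws a set from a distribution $\lambda$ on $\mathcal S$ and runs it in one round. The resulting bounds are valid for every draw. We judge the lottery by its expected width under the worst true model.

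As a benchmark, consider an analyst who is told the true model and picks the affordable set that yields the narrowest bounds. This analyst guarantees
$$
\mathcal W^{\mathrm{oracle}}=\sup_{q\in\mathcal F}\ \min_{a\in\mathcal S}\ w(a,q).
$$

**Theorem 4.1.** *In a linear instance, some lottery $\lambda$ satisfies*
$$
\mathbb E_{a\sim\lambda}\,w(a,q)\le\mathcal W^{\mathrm{oracle}}\qquad\text{for all }q\in\mathcal F .
$$
*No design that always ends with an affordable set has a smaller worst-case expected width, even if it is both sequential and randomized.*

The reason is concavity. A mixture of hard models is itself a model, and against every set of experiments it is at least as hard as its components are on average.

**Example 4.2.** In Example 3.2 with $n=8$, draw one of the sets $\{1,2,3\}$, $\{3,4,5\}$, $\{5,6,7\}$ uniformly. These isolate the points $\{1,2,3\}$, $\{4,5\}$, and $\{6,7,8\}$, respectively. Each set has zero potency, yet the expected tightening is $1/6$ for every $\alpha$. This is optimal for three experiments: take $\alpha$ uniform on $\{2,4,6\}$, and note that isolating two of these points takes four cuts.

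## 5 The Price of Commitment

We now return to deterministic designs, whose guarantees hold with certainty.

**Strategy overview.** A sequential design branches on real-valued outcomes. We first reduce it to a finite tree whose shape depends only on the schedule. Running the whole tree at once loses nothing. With a smaller budget, we run the part of the tree that carries the most weight under a suitable lottery.

### 5.1 Merging Rounds

Let $\mathbb T_{\mathbf k}$ be the rooted tree with levels $1,\dots,r$ in which every node at level $i<r$ has $k_i+1$ children. A *labeling* assigns at most $k_i$ experiments to each node at level $i$. For a leaf $\ell$, let $a_\ell$ be the union of the labels on the path from the root to $\ell$.

**Lemma 5.1 (Finite branching).** *Suppose the experiments are affine on a nonempty convex set $C\subseteq\mathcal F$. Let $g_a:C\to\mathbb R$ be concave for each $a\subseteq\mathcal A$. If a design $\pi$ with schedule $\mathbf k$ satisfies $g_{\pi(q)}(q)\le v$ for all $q\in C$, then some labeling of $\mathbb T_{\mathbf k}$ satisfies*
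$$
\min_\ell\ g_{a_\ell}(q)\le v\qquad\text{for all }q\in C.
$$

The first-round outcomes on which a given continuation can fail form a convex subset of $\mathbb R^{k_1}$. No outcome defeats every continuation, so by Helly's theorem $k_1+1$ continuations suffice.

**Theorem 5.2 (Merging).** *In a linear instance, replacing two consecutive rounds of sizes $k_i$ and $k_{i+1}$ by one round of size $(k_i+1)(k_{i+1}+1)-1$ never decreases $pot[\mathbf k]$.*

Merging preserves $\prod_i(k_i+1)$, the quantity that appears in Proposition 3.3. The upper and lower bounds therefore meet.

**Corollary 5.3 (Experiments versus rounds).** *Let $r$ divide $k$. In every linear instance, $r$ rounds of $2^{k/r}-1$ experiments each have potency at least $pot[1^k]$. In particular,*
$$
pot[2^k-1]\ge pot[1^k].
$$
*In Example 3.2 with $n=2^k$, we have $pot[1^k]>0$, while every $r$-round schedule with fewer than $r(2^{k/r}-1)$ experiments has zero potency.*

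For example, matching 12 sequential experiments takes 18 experiments in six rounds, 45 in three rounds, 126 in two rounds, or 4,095 in one round, in the worst case.

### 5.2 Smaller Budgets

Let $\Lambda_i=\prod_{j=i}^{r-1}(k_j+1)$ be the number of leaves below a node at level $i$, and let $\Lambda=\Lambda_1$. For $m\ge\sum_ik_i$, define
$$
L(m)=\max\Big\{h\in\{1,\dots,\Lambda\}:\ \sum_{i=1}^r k_i\Big\lceil \frac{h}{\Lambda_i}\Big\rceil\le m\Big\}.
$$
The paths to any $h$ leaves contain at least $\lceil h/\Lambda_i\rceil$ nodes at level $i$, with equality at all levels for the leftmost $h$ leaves. Thus $L(m)$ is the largest number of complete paths that fit in budget $m$ when a level-$i$ node costs $k_i$.

**Theorem 5.4 (Experiments versus width).** *For every schedule $\mathbf k$, every $m\ge\sum_ik_i$, and every linear instance,*
$$
\mathcal W[m]\le\frac{\Lambda}{L(m)}\,\mathcal W[\mathbf k].
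$$
*The factor is optimal. For every $\varepsilon>0$ and every quasi-Markovian graph with exactly one active district, there is an instance of trials with uniform $P$ in which $\mathcal W[\mathbf k]>0$ and*
$$
\mathcal W[m]\ge(1-\varepsilon)\frac{\Lambda}{L(m)}\,\mathcal W[\mathbf k]\qquad\text{for all }m\ge\textstyle\sum_ik_i.
$$

**Example 5.5.** For three sequential experiments, the worst ratios are as follows.

| Experiments in advance, $m$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Supremum of $\mathcal W[m]/\mathcal W[1^3]$ | 4 | 2 | 2 | 4/3 | 1 |

In general, at equal budgets the worst ratio $\mathcal W[k]/\mathcal W[1^k]$ is exactly $2^{k-1}$. The bound is multiplicative, so if $k$ sequential experiments always point-identify the query in a linear instance, then some fixed set of $k$ experiments does too.

## 6 Beyond Linear Programs

### 6.1 Two Active Districts

With two active districts, a trial can multiply two unknown quantities. The first outcome can then determine which of many follow-ups is informative.

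**Theorem 6.1.** *Let $\mathcal G$ be quasi-Markovian with at least two active districts. For every $m\ge1$ and $\varepsilon\in(0,1)$, there is an instance of trials with uniform $P$ and $\mathcal W=1$ such that:*

1. *two sequential experiments guarantee width at most $\varepsilon$;*
2. *every set of at most $m$ experiments has zero potency;*
3. *every lottery over such sets has worst-case expected width at least $1-\varepsilon$.*

Let $m_{\mathcal G}(k)$ be the least $m$ such that $pot[m]\ge pot[1^k]$ on $\mathcal G$ for all supports, all $P>0$, and all choices of trials as query and candidates.

**Corollary 6.2 (Graphical trichotomy).** *For a quasi-Markovian graph $\mathcal G$ and $k\ge2$,*
$$
m_{\mathcal G}(k)=\begin{cases}0&\text{if no district is active},\\ 2^k-1&\text{if exactly one district is active},\\ \infty&\text{otherwise.}\end{cases}
$$

### 6.2 Local Experiments

The follow-ups in Theorem 6.1 intervene in two districts at once. Suppose instead that the query is a joint effect of several treatments, while the candidates are local, such as single-variable interventions. Exact matching still has no finite price, but approximate matching does.

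**Theorem 6.3.** *Let $\mathcal G$ be quasi-Markovian with at most $s$ active districts, and let $P>0$. Let the query be any trial and the candidates be local trials. Then, for all $k,n\ge1$,*
$$
pot[1+n+\dots+n^{k-1}]\ \ge\ pot[1^k]-\frac{2s(k-1)}{n+1}\,\mathcal W .
$$
*Conversely, for all $k,n\ge2$, there is such an instance on two disjoint bows with*
$$
pot[1^k]\ge\frac{\mathcal W}{4n}>0\qquad\text{and}\qquad pot[n^{k-1}-1]=0 .
$$

For fixed $k\ge2$ and $s\ge2$, coming within $\varepsilon\mathcal W$ of the sequential guarantee therefore takes $\Theta(\varepsilon^{-(k-1)})$ experiments in the worst case. This count does not depend on the supports or on the size of the pool.

## 7 Conclusion

We determined the cost of choosing experiments before seeing their outcomes. For linear causal bounds, $k$ sequential experiments are worth $2^k-1$ fixed ones in the worst case, and no more than $k$ drawn by lottery. An analyst who accepts a guarantee on expected width thus gives up none of that guarantee by committing in advance. Trials that span two active districts can make sequential selection arbitrarily more effective.

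**Limitations.** i) As in the definition of potency, the graph is known and outcomes have no sampling error. ii) Sections 5 and 6 count scalar outcomes, so a study that reports $d$ numbers counts as a batch of $d$ experiments. Theorem 4.1 allows arbitrary costs. iii) The lower bounds use constructed pools and growing supports, and do not describe typical gaps. iv) Corollary 6.2 covers only quasi-Markovian graphs, although the upper bounds of Sections 4 and 5 apply to linear instances on any graph.

# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

For $S\subseteq D$ and a configuration $\mathbf v$, let
$$
Q[S](\mathbf v)=q_D\big(F_V(pa_V)=v_V\text{ for all }V\in S\big).
$$
This is linear in $q_D$. Since the districts have independent latent variables,
$$
P(\mathbf v\setminus\mathbf z\mid do(\mathbf z))=\prod_D Q[D\setminus\mathbf Z](\mathbf v).
\tag{2}
$$
Tian and Pearl (2002) show that every model generating $P>0$ satisfies
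$$
Q[D](\mathbf v)=\prod_{V_i\in D}P(v_i\mid v_1,\dots,v_{i-1}),
\tag{3}
$$
where the variables are in topological order. Conversely, equations (3) multiply to $P(\mathbf v)$. A single latent variable can generate any law $q_D$, so $\mathcal F$ is the product of the polytopes defined by (3).

If $\mathbf Z$ misses $D$, the factor of $D$ in (2) is fixed by (3). If $D$ is inactive, all observed parents of its members lie outside $D$. Its factor is then a marginal of $Q[D]$ and is again fixed. Only the active districts that meet $\mathbf Z$ contribute nonconstant factors. Taking linear combinations proves the claims. ∎

### A.2 Proof of Proposition 3.3

Let $N=\prod_i(k_i+1)$, and suppose $N\ge n$. Start with $\{1,\dots,n\}$. In round $i$, cut the current interval into at most $k_i+1$ intervals of at most $\prod_{j>i}(k_j+1)$ points each, and keep one of largest mass. The last interval is a single point of mass at least $1/N$. Hence $pot[\mathbf k]\ge1/(2N)$.

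Suppose $N<n$, and fix a design. We maintain an interval on which all point masses $\alpha$ have produced the same outcomes so far. The next batch is the same for all of them and cuts the interval into at most $k_i+1$ pieces. Keep a longest piece. The final interval has at least $n/N>1$ points, so it contains an even and an odd point. The design does not distinguish their point masses, whose query values differ by $\mathcal W$. ∎

### A.3 Proof of Lemma 3.4

Enlarging $b$ shrinks $\mathcal F(b,q)$. This gives monotonicity for $w$, and induction on (1) gives it for $\Phi_{\mathbf k}$.

In a linear instance, for $t\in[0,1]$,
$$
(1-t)\,\mathcal F(b,q_0)+t\,\mathcal F(b,q_1)\subseteq\mathcal F\big(b,(1-t)q_0+tq_1\big).
\tag{4}
$$
Thus, if $g$ is bounded and concave, so is $q\mapsto\sup_{\mathcal F(b,q)}g$. Applying this to $\theta$ and $-\theta$ and adding shows that $w(b,\cdot)$ is concave. A finite minimum of concave functions is concave, so (1) preserves concavity. ∎

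### A.4 Proof of Lemma 3.5

**Construction.** Choose edges $X_i\to Y_i$ inside distinct active districts $D_i$, for $i=1,2$. By acyclicity we can number them so that $Y_2$ is not a parent of $Y_1$. In case 1, use only $i=2$. Give $Y_i$ one value for each of the $n_i$ vertices of $K_i$, and make all other variables binary. Name one value of each variable $1$, and let $P$ be uniform.

Let $A_i\ne\emptyset$ be the set of parents of $Y_i$ in $D_i$, and put $c_i=2^{-|A_i|}$. Let $p_i$ be the law of $F_{Y_i}(1,\dots,1)$.

**Feasible laws.** When all variables outside $D_i$ are set to $1$, the law of $D_i$ is uniform by (3). In that world, the event $\{A_i=\mathbf 1,\,Y_i=y\}$ implies $F_{Y_i}(1,\dots,1)=y$. Hence $p_i(y)\ge c_i/n_i$, so
$$
p_i(y)=c_i/n_i+(1-c_i)\,\alpha_i(y)
$$
for a probability vector $\alpha_i$.

Every pair $(\alpha_1,\alpha_2)$ occurs. Let the latent variables draw independent uniform values $\tilde V$, and let each $F_V$ be the constant $\tilde V$. Whenever $\tilde A_i\ne\mathbf 1$, replace the single entry $F_{Y_i}(1,\dots,1)$ by an independent draw from $\alpha_i$. A replaced entry is never used without an intervention, so $P$ remains uniform.

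Mapping each $\alpha_i$ to the corresponding convex combination of vertices gives a surjection $\mathcal F\to K_1\times K_2$. A function that is affine in each factor becomes
$$
\sum_{y_1,y_2}g(y_1,y_2)\,p_1(y_1)\,p_2(y_2)
\tag{5}
$$
for some real coefficients $g$.

**Expression as trials.** We always have $p_2(y)=P(Y_2=y\mid do(\mathbf V\setminus Y_2=\mathbf 1))$, which proves case 1. In case 2, $Y_1$ is binary, so (5) is a linear combination of the $p_2(y)$ and the products
$$
p_1(1)\,p_2(y)=P\big(Y_1=1,Y_2=y\mid do(\mathbf V\setminus\{Y_1,Y_2\}=\mathbf 1)\big).
$$
In case 3, (5) equals $\mathbb E[g(Y_1,Y_2)\mid do(X_1=1,X_2=1)]$. A function of factor $i$ alone needs only $do(X_i=1)$. ∎

**Remark A.1 (Single probabilities).** On one bow or two disjoint bows, the trials can be turned into single interventional probabilities by adding two nodes. Index the query and experiments by $t$, and rescale each coefficient function $g_t$ affinely into $(0,1)$. This multiplies all widths by one positive constant. Add a uniform root $T$ and a binary node $O$, each with its own latent variable, such that $P(O=1\mid y_1,y_2,t)=g_t(y_1,y_2)$. This kernel is identified by (3). The query and every experiment then take the form $P(O=1\mid do(x_1,x_2,t))$, and $P$ is strictly positive.

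### A.5 Proof of Theorem 4.1

The functions $w(a,\cdot)$, $a\in\mathcal S$, are concave by Lemma 3.4, and their minimum is everywhere at most $\mathcal W^{\mathrm{oracle}}$. Lemma B.2 provides $\lambda$.

Conversely, if the true model is $q$, any design that ends with an affordable set leaves width at least $\min_{a\in\mathcal S}w(a,q)$, for every value of its random choices. Take the expectation and then the supremum over $q$. ∎

### A.6 Proof of Lemma 5.1

We use induction on $r$. If $r=1$, label the root with the only batch of $\pi$.

Let $r>1$, and let $b$ be the first batch. For each labeling $\tau$ of $\mathbb T_{(k_2,\dots,k_r)}$, with path sets $a^\tau_\ell$, define
$$
B_\tau=\Big\{q\in C:\ \min_\ell\ g_{b\cup a^\tau_\ell}(q)>v\Big\}.
$$
This set is convex, and so is its affine image $f_b(B_\tau)\subseteq\mathbb R^{|b|}$. There are finitely many labelings because $\mathcal A$ is finite.

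Fix $p\in f_b(C)$. On the convex slice $C_p=\{q\in C:f_b(q)=p\}$, the remaining rounds of $\pi$ form a design with schedule $(k_2,\dots,k_r)$. Apply the induction hypothesis on $C_p$ to the functions $g'_a=g_{b\cup a}$. It gives a labeling $\tau$ with $B_\tau\cap C_p=\emptyset$, that is, $p\notin f_b(B_\tau)$.

All the sets $f_b(B_\tau)$ lie in $f_b(C)$, so they have empty intersection. Since $|b|\le k_1$, Lemma B.1 gives labelings $\tau_0,\dots,\tau_{k_1}$, possibly repeated, with $\bigcap_jf_b(B_{\tau_j})=\emptyset$. Then $\bigcap_jB_{\tau_j}=\emptyset$ as well.

Label the root with $b$ and its subtrees with $\tau_0,\dots,\tau_{k_1}$. Each $q\in C$ lies outside some $B_{\tau_j}$, so some leaf $\ell$ of that subtree has $g_{a_\ell}(q)\le v$. ∎

### A.7 Proofs of Theorem 5.2 and Corollary 5.3

Write $\mathbf h=(k_{i+2},\dots,k_r)$ and $M=(k_i+1)(k_{i+1}+1)-1$. Fix $b$ and $q$, and put
$$
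C=\mathcal F(b,q),\qquad v=\Phi_{(k_i,k_{i+1},\mathbf h)}(b,q),\qquad g_a=\Phi_{\mathbf h}(b\cup a,\cdot).
$$
The set $C$ is convex, and each $g_a$ is concave by Lemma 3.4. Choosing minimizers in (1) twice gives a design $\pi$ with schedule $(k_i,k_{i+1})$ such that $g_{\pi(q')}(q')\le v$ for all $q'\in C$.

Apply Lemma 5.1, and let $a$ be the union of all labels. Then $|a|\le k_i+(k_i+1)k_{i+1}=M$. By monotonicity, $g_a\le\min_\ell g_{a_\ell}\le v$ on $C$. Therefore
$$
\Phi_{(M,\mathbf h)}(b,q)\le\Phi_{(k_i,k_{i+1},\mathbf h)}(b,q)\qquad\text{for all }b,q.
$$
Prepending the rounds $k_1,\dots,k_{i-1}$ through (1) preserves this inequality, which proves the theorem.

For the corollary, divide $1^k$ into $r$ blocks of length $k/r$. Repeated merging turns each block into one round of size $2^{k/r}-1$. Conversely, suppose an $r$-round schedule has total size $m<r(2^{k/r}-1)$. The AM–GM inequality gives $\prod_i(k_i+1)\le(m/r+1)^r<2^k$. Both claims about the example now follow from Proposition 3.3. ∎

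### A.8 Proof of Theorem 5.4

**Upper bound.** An optimal design exists by (1). Apply Lemma 5.1 to it with $C=\mathcal F$ and $g_a=w(a,\cdot)$, and then apply Lemma B.2. This gives a labeling and a probability vector $\lambda$ on the leaves such that
$$
\sum_\ell\lambda_\ell\,w(a_\ell,q)\le\mathcal W[\mathbf k]\qquad\text{for all }q\in\mathcal F.
$$
The automorphisms of $\mathbb T_{\mathbf k}$ preserve levels and act transitively on its leaves. A uniformly random automorphism therefore maps the leftmost $L(m)$ leaves to a set of expected $\lambda$-mass $L(m)/\Lambda$. Fix an image $J$ with at least this mass, and let $a=\bigcup_{\ell\in J}a_\ell$. Then $|a|\le m$, and for every $q$,
$$
\frac{L(m)}{\Lambda}\,w(a,q)\le\sum_{\ell\in J}\lambda_\ell\,w(a_\ell,q)\le\mathcal W[\mathbf k].
$$

**Construction for the lower bound.** Fix $\delta>0$. Place $k_i$ distinct experiments, in a fixed order, at every level-$i$ node of $\mathbb T_{\mathbf k}$. Order the experiments on each path from the root downward. Call the last experiment at each leaf *final* and all other experiments *auxiliary*.

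Let $K$ be the polytope of tuples $(t,\mu,z,\xi)$ in which:

- $t\in[0,1]$;
- $\mu$ is a probability vector on the leaves;
- $0\le z_\ell\le\mu_\ell$ for each leaf $\ell$;
- $\xi_e\in[0,1]$ for each auxiliary experiment $e$.

The query is $\theta=t$. For a node $u$, let $\mu(u)$ be the mass of the leaves in its subtree, and let $\sigma(u)$ be their number divided by $\Lambda$. The experiments are as follows.

- At a non-leaf node of level $i$, the $k_i$ experiments correspond to its first $k_i$ children. The experiment $e$ for child $c$ reports $f_e=\mu(c)/\delta+\xi_e$.
- An auxiliary experiment $e$ at a leaf reports $f_e=\xi_e$.
- The final experiment at leaf $\ell$ reports $t+z_\ell+\sum_ef_e$, where the sum is over the auxiliary experiments on the path to $\ell$.

All these functions are affine.

**Sequential guarantee.** Start at the root and, in each round, run the experiments at the current node $u$. If $u$ is not a leaf, move to a child $c$ whose experiment satisfies $\delta f_e\le\sigma(c)+\delta$. If there is no such child, move to the last child.

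We claim that $\mu(u)\le\sigma(u)+\delta$ at every visited node. This holds at the root. A move of the first kind preserves it because $\mu(c)\le\delta f_e$. In a move of the second kind, each of the first $k_i$ children has $\mu(c)\ge\delta f_e-\delta>\sigma(c)$. Subtracting these inequalities from the bound at $u$ gives the bound at the last child.

At the leaf $\ell$ that is reached, the outcomes determine $t+z_\ell$. Every model with these outcomes follows the same path, so it has $0\le z_\ell\le1/\Lambda+\delta$. Hence
$$
\mathcal W[\mathbf k]\le1/\Lambda+\delta .
\tag{6}
$$

**Guarantee in advance.** Let $|a|\le m$, and let $J$ be the set of leaves for which every experiment on the path belongs to $a$. Then $|J|\le L(m)$. Put $\Delta=1/\max(1,|J|)$. Let $\mu$ be uniform on $J$, or arbitrary if $J$ is empty. Consider two points of $K$ with this $\mu$:

- The point $q$ has $t=\Delta$, $z=0$, and $\xi=0$.
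- The point $q'$ has $t=0$ and $z_\ell=\Delta$ for $\ell\in J$. It has $\xi_e=\Delta$ whenever $e\notin a$ and all experiments preceding $e$ on its path belong to $a$. Its other $z$ and $\xi$ coordinates are zero.

Every auxiliary experiment in $a$ has the same outcome at $q$ and $q'$. Now consider a final experiment in $a$, at leaf $\ell$. If $\ell\in J$, no auxiliary outcome on its path changes, and $t+z_\ell=\Delta$ at both points. If $\ell\notin J$, then $z_\ell=0$ at both points, and exactly one auxiliary outcome on its path changes, namely that of the first experiment missing from $a$. This outcome rises by $\Delta$, which cancels the fall in $t$.

Thus $f_a(q)=f_a(q')$, and
$$
\mathcal W[m]\ge1/L(m).
\tag{7}
$$
Taking $a$ to be the whole pool also shows that $\mathcal W[\mathbf k]\ge1/\Lambda>0$. With $\delta=\varepsilon/\Lambda$, inequalities (6) and (7) give the claimed ratio. Case 1 of Lemma 3.5 transfers the instance to the given graph, where it is linear by Lemma 2.1. ∎

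### A.9 Proofs of Theorem 6.1 and Corollary 6.2

Put $H=m/\varepsilon$ and choose an integer $N\ge2H/\varepsilon$. Let $x\in K_1=[0,1]$ and $(t,z)\in K_2=[0,1]\times[-1,1]^N$. Define
$$
\theta=t,\qquad f_0=x,\qquad f_j=t+H\,(x-j/N)\,z_j\quad(1\le j\le N).
$$
These functions are affine in each factor, so case 2 of Lemma 3.5 applies. Clearly $\mathcal W=1$.

A sequential design observes $x$ and then runs an experiment $j\ge1$ with $|x-j/N|\le1/N$. Every remaining model has $|t-f_j|\le H/N$, so the width is at most $\varepsilon$.

Now let $|a|\le m$, and let $q_x$ be the point with first coordinate $x$, $t=1/2$, and $z=0$. Suppose that
$$
|x-j/N|\ge\frac1{2H}\qquad\text{for all }j\in a\setminus\{0\}.
\tag{8}
$$
For any $t\in[0,1]$, the choices
$$
z_j=\frac{1/2-t}{H(x-j/N)}\in[-1,1]\qquad(j\in a\setminus\{0\})
$$
reproduce the outcomes of $q_x$. Hence $w(a,q_x)=1$.

The values of $x$ that violate (8) have Lebesgue measure at most $m/H=\varepsilon<1$. So $a$ has zero potency, and $\int_0^1w(a,q_x)\,dx\ge1-\varepsilon$. Averaging this inequality over a lottery proves the third claim.

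For the corollary, if no district is active, Lemma 2.1 gives $\mathcal W=0$. If exactly one is active, every trial is local, so every instance is linear. Corollary 5.3 then gives $m_{\mathcal G}(k)\le2^k-1$. Equality follows by transferring Example 3.2 with $n=2^k$ through case 1 of Lemma 3.5. The remaining case follows from the theorem. ∎

### A.10 Proof of Theorem 6.3

**Stability of the width.** By Lemma 2.1, $\mathcal F$ is a product of polytopes, the experiments are affine, and $\theta$ is separately affine in at most $s$ factors. For $q,q_1\in\mathcal F$ and $t\in[0,1]$, move from $q$ to $(1-t)q+tq_1$ one factor at a time. Each relevant step changes $\theta$ by $t$ times a difference of two of its values on $\mathcal F$. The total change is therefore at most $st\mathcal W$.

Apply this to a maximizer and a minimizer of $\theta$ on $\mathcal F(a,q_0)$. Inclusion (4) uses only convexity of $\mathcal F$ and affine experiments, so it still holds and gives
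$$
w(a,q_0)\le w\big(a,(1-t)q_0+tq_1\big)+2st\mathcal W .
\tag{9}
$$

**Upper bound.** Let $m_k=1+n+\dots+n^{k-1}$ and $\gamma=2s\mathcal W/(n+1)$. We show by induction on $k$ that
$$
\Phi_{(m_k)}(b,q)\le\Phi_{1^k}(b,q)+(k-1)\gamma\qquad\text{for all }b,q .
$$
For $k=1$ the two sides are equal. Let $k>1$, $C=\mathcal F(b,q)$, and $v=\Phi_{1^k}(b,q)$. Let $e$ be an optimal first experiment in (1). Since $C$ is compact and convex, $f_e(C)$ is an interval $[l,u]$. For $i=1,\dots,n$, let
$$
C_i=\Big\{q'\in C:\ f_e(q')=l+\frac{i}{n+1}(u-l)\Big\}.
$$
Each $C_i$ is nonempty, and $\Phi_{1^{k-1}}(b\cup\{e\},\cdot)\le v$ on it. By induction, there is a set $a_i$ of size at most $m_{k-1}$ such that
$$
w(b\cup\{e\}\cup a_i,\cdot)\le v+(k-2)\gamma\quad\text{on }C_i .
$$
Put $a=\{e\}\cup a_1\cup\dots\cup a_n$, so that $|a|\le m_k$.

Take any $q_0\in C$, and write $f_e(q_0)=l+p(u-l)$ with $p\in[0,1]$. Let $i=\max(1,\lceil np\rceil)$. Then $i-np\in[0,1]$, so some $q_1\in C$ has $f_e(q_1)=l+(i-np)(u-l)$. The point $(nq_0+q_1)/(n+1)$ lies in $C_i$. Inequality (9) with $t=1/(n+1)$ now gives $w(b\cup a,q_0)\le v+(k-1)\gamma$. This completes the induction, and $b=\emptyset$ gives the stated bound.

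**Lower bound.** Let $I=\{1,\dots,n\}^{k-1}$. Let $K_1$ be the simplex of probability vectors $\alpha$ on $I$, and let $K_2=\{\beta\in\mathbb R^I:\sum_i|\beta_i|\le1\}$. The query is $\theta=\sum_i\alpha_i\beta_i$, which has range $[-1,1]$, so $\mathcal W=2$. The experiments are the coordinates $\beta_i$ and the $k-1$ means $x_c=\sum_i\alpha_i\,i_c$. By case 3 of Lemma 3.5, they are realized as local trials.

A set of fewer than $n^{k-1}$ experiments omits some $\beta_i$. Take $\alpha_i=1$ and $\beta_i=\pm1$, with all other coordinates zero. These two points agree on the set and have $\theta=\pm1$, so its potency is zero.

A sequential design observes all the means $x_c$, rounds each to a nearest integer to obtain $j\in I$, and then observes $\beta_j$. For each $i\ne j$, some coordinate $c$ satisfies
$$
\tfrac12\le|x_c-i_c|\le n(1-\alpha_i).
$$
So every remaining model has $\alpha_i\le1-1/(2n)$ for all $i\ne j$. If $\beta_j\le0$, all remaining models have $\theta\le1-1/(2n)$. If $\beta_j\ge0$, they all have $\theta\ge-1+1/(2n)$. In both cases the width falls by at least $1/(2n)=\mathcal W/(4n)$. ∎

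## B Helper Lemmas

**Lemma B.1 (Helly's theorem).** *If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some subfamily of at most $d+1$ of them has empty intersection. The sets need not be closed.*

**Lemma B.2 (Fan et al., 1957).** *Let $g_1,\dots,g_N$ be real-valued concave functions on a nonempty convex set $C$, with $\min_ig_i(q)\le v$ for all $q\in C$. Then some probability vector $\lambda$ satisfies $\sum_i\lambda_ig_i(q)\le v$ for all $q\in C$.*

*Proof.* Let
$$
E=\{y\in\mathbb R^N:\text{ some }q\in C\text{ has }y_i\le g_i(q)\text{ for all }i\}.
$$
This set is convex and disjoint from the open convex set $O=(v,\infty)^N$. Hence some $\lambda\ne0$ satisfies $\lambda\cdot y\le\lambda\cdot y'$ for all $y\in E$ and $y'\in O$. Since $O$ is unbounded above in every coordinate, $\lambda\ge0$. Normalize $\lambda$ to sum to one, and let $y'$ tend to $(v,\dots,v)$. ∎
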